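# Ordinal Neural Collapse with Learnable Thresholds, Arbitrary Links, and Deep Heads: An Analysis with the Unconstrained Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal Neural Collapse (ONC) is the simple geometry that features acquire when a cumulative link model is trained for ordinal regression. Ma, Obuchi and Tanaka (2025) proved it in the Unconstrained Feature Model (UFM) for fixed thresholds, a log-concave link density, and a single linear layer. We determine what holds when these restrictions are dropped, allowing linear and ReLU heads of any depth. With learnable thresholds we obtain the following. (ONC1) Within-class collapse holds at every layer for every link. (ONC2) The features of each layer lie on one line. For ReLU heads this is guaranteed beyond a depth logarithmic in the inverse frequency of the rarest class, and the bound is asymptotically sharp. (ONC3) The latent variables follow the class order for log-concave links. For every other link satisfying a mild regularity condition, this ordering can fail. For log-concave links we also prove that there are exactly two phases, which was left open, and show that under vanishing regularization learnable thresholds make the latent variables equally spaced.

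## 1 Introduction

Well-trained deep classifiers tend to map each class to a single point and to arrange these points symmetrically. This is **Neural Collapse (NC)** (Papyan et al., 2020). Much of its theory uses the **Unconstrained Feature Model (UFM)**, in which features are free optimization variables (Mixon et al., 2022; Fang et al., 2021).

Ma et al. (2025) carried this theory over to **Ordinal Regression (OR)** with the Cumulative Link Model (CLM). They showed that optimal features collapse within classes (ONC1), align with the classifier (ONC2), and give latent variables in class order (ONC3). Their theorem concerns one linear layer, fixed thresholds, and a log-concave link density. They list two open problems: a theory for learnable thresholds, and a proof that there are only two phases.

We solve both problems and extend their theorem to deep heads and general links. Let $d$ be the number of regularized factors, counting the free features, and let $\alpha_{\min}$ be the frequency of the rarest class. For learnable thresholds, we show:

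**(ONC1) No condition on the link is needed.** *Features collapse within classes at every layer, although the loss may be nonconvex in the latent variable.*

**(ONC2) Depth makes ReLU features one-dimensional.** *Each layer of a ReLU head occupies one ray or two orthogonal rays. There is only one if $2^d>(1+\alpha_{\min}^{-1/2})^2$, and there can be two if $2^d\le\alpha_{\min}^{-1}$.*

**(ONC3) Log-concavity is the exact condition for ordering.** *Among links with mild regularity, the class order is respected for all class sizes and penalties if and only if the density is log-concave.*

Our main theorem also covers fixed thresholds, and it contains the ONC theorem of Ma et al. as a special case. With fixed thresholds a ReLU head can need two rays at every depth, so learning the thresholds can promote collapse. Finally, we find the law that replaces their zero-regularization midpoint relation when thresholds are learned.

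## 2 Related work

**UFM and depth.** Zhu et al. (2021) analyzed the single-layer UFM through its convex reformulation. Tirer and Bruna (2022) added a second layer, and Dang et al. (2023) treated deep linear heads. For deep ReLU heads with squared loss, Súkeník et al. (2023) proved that collapse is optimal for two balanced classes. Súkeník et al. (2024) showed that its between-class geometry is not optimal for many classes, although last-layer within-class collapse persists. We borrow two ideas from these last two papers: bounding a ReLU layer through two-column Gram matrices, and copying one sample's features onto another sample of its class. Discontinuous transitions caused by depth are known for deep linear networks (Ziyin and Ueda, 2022).

**NC beyond classification.** Andriopoulos et al. (2024) studied collapse in multivariate regression, and Rangamani and Unal (2026) observed it in earlier layers. Son et al. (2026) used ONC as a prior for visual navigation. To our knowledge, the theorem of Ma et al. (2025) has not previously been extended.

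**CLMs.** The model goes back to McCullagh (1980). For log-concave densities, the log-likelihood is jointly concave in thresholds and latent variables (Pratt, 1981; Burridge, 1981). We derive the version we need from the concavity of the density-quantile function (cf. Bobkov, 1996).

## 3 Formulation

**OR.** There are $N$ samples with labels $y_i\in\{1,\dots,Q\}$, where $Q\ge2$. Class $q$ has frequency $\alpha_q>0$. We put $A_q=\sum_{j\le q}\alpha_j$ and $A_0=0$. For $z\in\mathbb R^N$, let $\|z\|_N^2=N^{-1}\sum_i z_i^2$ and $z^\pm=\max(\pm z,0)$.

**CLM.** The inverse link $g$ is any continuous, strictly increasing distribution function on $\mathbb R$. Given thresholds $b_0<\dots<b_Q$, a sample of class $q$ with latent variable $x$ has loss

$$L_q(x)=-\log[g(b_q-x)-g(b_{q-1}-x)].\tag{1}$$

We write $\mathcal L(z,b)=N^{-1}\sum_iL_{y_i}(z_i)\ge0$. *Fixed* thresholds are given in advance, and $b_0,b_Q$ may be infinite. With *learnable* thresholds, $b_0=-\infty$, $b_Q=\infty$, and $b_1<\dots<b_{Q-1}$ are optimized without penalty.

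We call the link *(strictly) log-concave* if $g$ is differentiable and $f=g'$ is (strictly) log-concave. The logit, probit and clog-log links are strictly log-concave. The Cauchit link is not log-concave.

**Deep UFM for CLM-based OR.** Free features $h_i^0$ pass through $K\ge0$ hidden layers:

$$h_i^k=\sigma(W_kh_i^{k-1})\quad(1\le k\le K),\qquad z_i=w^\top h_i^K .$$

For the *linear head*, $\sigma$ is the identity and the widths are arbitrary. For the *ReLU head*, $\sigma(x)=x^+$, all widths are at least two, and $h_i^0\ge0$ entrywise, as for the output of a ReLU backbone. We minimize $\mathcal L+\mathcal R$, where

$$\mathcal R=\frac{\lambda_h}{2N}\sum_i\|h_i^0\|^2+\sum_{k=1}^K\frac{\lambda_k}2\|W_k\|_F^2+\frac{\lambda_w}2\|w\|^2\tag{2}$$

and all coefficients are positive. Set

$$d=K+2,\qquad \kappa=(\lambda_h\lambda_1\cdots\lambda_K\lambda_w)^{1/d}.$$

The model of Ma et al. is the linear head with $K=0$, fixed thresholds and a log-concave link. There $\kappa^2=\lambda_h\lambda_w$.

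## 4 Theoretical results based on UFM analysis

We first eliminate the weights and features.

**Theorem 4.1 (Reduction).** *The least value of $\mathcal R$ among parameters with output $z\in\mathbb R^N$ is*

$$\Omega(z)=\frac{d\kappa}2\times\begin{cases}\|z\|_N^{2/d}&\text{(linear head)},\\[2pt] \|z^+\|_N^{2/d}+\|z^-\|_N^{2/d}&\text{(ReLU head)}.\end{cases}\tag{3}$$

*Parameters attaining it have the following form at each layer $k=0,\dots,K$.*

*(a) If the head is linear, or $z\ge0$, or $z\le0$, then $h_i^k=z_iu_k$ for some vector $u_k$, and $u_K$ is parallel to $w$.*

*(b) Otherwise $h_i^k=z_i^+u_k+z_i^-v_k$, where $u_k,v_k$ are nonzero and orthogonal, and $w\in\operatorname{span}(u_K,v_K)$.*

*Proof.* Multiply each of the $d$ factors by $\sqrt{\lambda/\kappa}$, where $\lambda$ is its coefficient. These multipliers have product one, so the output is unchanged. We may therefore assume that all coefficients equal $\kappa$. The case $z=0$ is trivial, and case (b) is proved in Appendix B.

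In case (a), let $r=\|z\|_N>0$. For every sample,

$$|z_i|\le\|w\|\prod_k\|W_k\|_F\,\|h_i^0\|.$$

The AM–GM inequality then gives $\mathcal R\ge\frac{d\kappa}2r^{2/d}$. Equality is attained by a chain using one coordinate per layer, with weights $r^{1/d}$ and features $r^{1/d-1}z_i$. If $z\le0$, we flip the signs of the features and of $w$.

Conversely, equality forces equality in every Cauchy–Schwarz step for each sample with $h_i^0\neq0$. So all rows of $W_k\ne0$ are parallel to $h_i^{k-1}$, and $w$ is parallel to $h_i^K$. Each layer's features thus lie on one line, and on one ray for the ReLU head. There the output is a nonzero multiple of the coordinate along the line, which gives $h_i^k=z_iu_k$. ∎

Global minimizers therefore correspond to minimizers of

$$\mathcal L(z,b)+\Omega(z).\tag{4}$$

For a log-concave link, define $I(s)=f(g^{-1}(s))$, with $I(0)=I(1)=0$. The following standard facts are proved in Appendix A.

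**Lemma 1.** *For a log-concave link, $L_q'\ge L_{q+1}'$ on $\mathbb R$. Moreover, $\ell(x,y)=-\log[g(y)-g(x)]$ is convex on $\{x<y\}$, as are $\ell(-\infty,\cdot)$ and $\ell(\cdot,\infty)$. For a strictly log-concave link, the inequality and the convexity are strict.*

We can now state the main theorem. Whenever $z$ is constant on classes, $z_q$ denotes its value on class $q$, and $P_q=e^{-L_q(z_q)}$.

**Theorem 4.2 (ONC).** *For any link, any $K\ge0$, either head, and fixed or learnable thresholds, a global minimizer exists. Every global minimizer has the following properties.*

**(ONC1)** *At every layer, features in the same class coincide. The only exception is a linear head with fixed thresholds and a link that is not log-concave, where they coincide up to sign.*

**(ONC2)** *For the linear head, each layer's features lie on one line, and those of the last layer are parallel to $w$. For the ReLU head, either the same holds or each layer's features occupy two orthogonal rays. The former holds if the thresholds are learnable and*

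$$2^d>(1+\alpha_{\min}^{-1/2})^2.\tag{5}$$

**(ONC3)** *For a log-concave link, $z_1\le\dots\le z_Q$. For a strictly log-concave link, ties occur only at zero, and there are none for a linear head with $w\ne0$. For an arbitrary link and learnable thresholds, $z_1<\dots<z_Q$ whenever $\kappa$ is sufficiently small.*

*Proof.* **Existence.** On a sublevel set of (4), $z$ is bounded and every sample's likelihood is at least some $\delta>0$. With learnable thresholds, this bounds $b_1$ from below and $b_{Q-1}$ from above. Since $g$ is uniformly continuous, it also keeps consecutive thresholds a fixed distance apart. So sublevel sets are compact. Let $(z,b)$ be a minimizer.

**ONC1.** Let samples $i,j$ share a class. Form $z'$ by replacing $z_i$ with $z_j$, and $z''$ by replacing $z_j$ with $z_i$. By (3), $\Omega$ is a strictly concave function of

$$m(z)=\|z\|_N^2\ \ \text{(linear)},\qquad m(z)=(\|z^+\|_N^2,\|z^-\|_N^2)\ \ \text{(ReLU)}.$$

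The values of $\mathcal L$ and $m$ at $z$ are the averages of their values at $z'$ and $z''$. If $m(z')\ne m(z'')$, one of $z',z''$ would be strictly better than $z$. Hence $m(z')=m(z'')$, and both are minimizers. For the ReLU head this gives $z_i=z_j$. For the linear head it gives $|z_i|=|z_j|$.

Consider the linear head with learnable thresholds. A common shift of $z$ and $b$ preserves $\mathcal L$, so the entries of every minimizing latent vector sum to zero. Applied to $z$ and $z'$, this gives $z_i=z_j$.

Consider the linear head with a log-concave link. If $z_i=-z_j\ne0$, replacing both by zero lowers $\Omega$ and, by convexity, does not raise $\mathcal L$. So again $z_i=z_j$. Theorem 4.1 transfers these conclusions to every layer.

**ONC2.** By Theorem 4.1, it remains to show for the ReLU head with learnable thresholds that (5) prevents $z$ from having both signs. Suppose that $a=\|z^+\|_N\ge c=\|z^-\|_N>0$. The other case is symmetric.

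Let $s=\max_iz_i^-$. By ONC1 this value is taken on a whole class, so $s\le c\,\alpha_{\min}^{-1/2}$. The function $x\mapsto(1+x^{2/d})^{d/2}$ is concave, because its derivative $(1+x^{-2/d})^{d/2-1}$ is nonincreasing. On $[0,1]$ it is therefore at least $1+(2^{d/2}-1)x$. Since $0\le z+s\mathbf 1\le z^++s\mathbf 1$, we obtain

$$\|z+s\mathbf 1\|_N\le a+c\,\alpha_{\min}^{-1/2}<a+(2^{d/2}-1)c\le(a^{2/d}+c^{2/d})^{d/2}.$$

Shifting $z$ and $b$ by $s$ thus lowers $\Omega$ and preserves $\mathcal L$, a contradiction.

**ONC3.** Let the link be log-concave. Define

$$R(x)=\tfrac12\mu_+(x^+)^2+\tfrac12\mu_-(x^-)^2,\tag{6}$$

where $\mu_\pm=\kappa\|z\|_N^{2/d-2}$ for the linear head and $\mu_\pm=\kappa\|z^\pm\|_N^{2/d-2}$ for the ReLU head. A vanishing norm gives $\mu=\infty$, and we set $\infty\cdot0=0$.

Since $\Omega$ is concave in $m$, moving class $q$ from $z_q$ to $x$ changes $\Omega$ by at most $\alpha_q[R(x)-R(z_q)]$. Hence $z_q$ minimizes $L_q+R$. It is the only minimizer, because $L_q$ is convex and $R$ is strictly convex on its domain.

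Suppose that $z_q>z_{q+1}$. By Lemma 1, $L_q-L_{q+1}$ is nondecreasing, so

$$(L_q+R)(z_{q+1})-(L_q+R)(z_q)\le(L_{q+1}+R)(z_{q+1})-(L_{q+1}+R)(z_q)<0.$$

This contradicts the optimality of $z_q$.

If $z_q=z_{q+1}=x$ and $R$ is differentiable at $x$, then $L_q'(x)=L_{q+1}'(x)$, which strict log-concavity excludes. The function $R$ is differentiable at each nonzero point of its domain. For a linear head with $w\ne0$ we have $z\neq0$, so $R$ is differentiable everywhere. This proves the claims about ties.

Finally, take any link and learnable thresholds. The trial point $z_q=qT$, $b_q=(q+\frac12)T$ bounds the optimal value by

$$-\log[g(T/2)-g(-T/2)]+\tfrac{d\kappa}2(QT)^{2/d}\qquad(T>0).\tag{7}$$

So the optimal value tends to zero with $\kappa$. Once it is below $\alpha_{\min}\log2$, every $P_q$ exceeds $1/2$. Then $b_{q-1}<z_q+g^{-1}(1/2)<b_q$ for all $q$, which gives strict ordering. ∎

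In the special case of one linear layer and a log-concave link, ONC1–3 for learnable thresholds also follow from Ma et al., once existence is known, by freezing the thresholds at their optimum. Their argument for ONC1 rests on convexity of the loss. The one above rests on concavity of the penalty, which is why it applies to any link.

For ONC3, on the other hand, log-concavity cannot be removed.

**Theorem 4.3 (Necessity of log-concavity).** *Consider a linear head of any depth with learnable thresholds. Let $f=g'$ be continuous and positive, with $\sum_{n\in\mathbb Z}\max_{[n,n+1]}f<\infty$, and suppose that $f$ is not log-concave. There is $\kappa_\infty\in(0,\infty]$, depending only on $g$ and $d$, such that:*

*(a) For $\kappa>\kappa_\infty$, every minimizer has $z=0$, whatever the class sizes.*

*(b) For each $\kappa<\kappa_\infty$ there is $\delta>0$ such that, if $\max_q\alpha_q<\delta$, every minimizer has $z_q>z_{q+1}$ for some $q$.*

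The proof is in Appendix C. The summability condition holds for every continuous density with eventually monotone tails, including the Cauchy density.

We next turn to the Equations Of State (EOS) and the phases. Let $b^\circ$ be the given thresholds in the fixed case, and let $b_q^\circ=g^{-1}(A_q)$ in the learnable case. Define

$$C=\sum_q\alpha_q\left(\frac{f(b_q^\circ)-f(b_{q-1}^\circ)}{g(b_q^\circ)-g(b_{q-1}^\circ)}\right)^2.\tag{8}$$

In the learnable case, $C=\sum_q[I(A_q)-I(A_{q-1})]^2/\alpha_q>0$.

**Theorem 4.4 (EOS and phase transition).** *Let the link be log-concave. Every minimizer satisfies $-L_q'(z_q)\in\partial R(z_q)$. With learnable thresholds it also satisfies*

$$J_q:=\frac{\alpha_qf(b_q-z_q)}{P_q}=\frac{\alpha_{q+1}f(b_q-z_{q+1})}{P_{q+1}},\qquad1\le q<Q.\tag{9}$$

*If $C=0$, then $z=0$ for all $\kappa$. If $C>0$, the following hold.*

*(a) There is $\kappa_c\in(0,\infty)$ such that $z=0$ is optimal exactly when $\kappa\ge\kappa_c$. It is the only optimum when $\kappa>\kappa_c$.*

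*(b) For the linear head with $K=0$, the phase boundary is $\lambda_h\lambda_w=C$. Also $\|w\|^2=\sqrt{\lambda_h/\lambda_w}\,\|z\|_N$, and $\|z\|_N$ is nonincreasing in $\kappa$. For a strictly log-concave link, $(z,b)$ is unique and continuous in $\kappa$.*

*(c) For $K\ge1$ the transition is discontinuous: every nonzero minimizer satisfies $\|z\|_N\ge(d\kappa/(2\sqrt C))^{d/K}$.*

*Proof.* The first condition says that $z_q$ minimizes $L_q+R$. Equation (9) is stationarity in $b_q$.

In the learnable case, $b^\circ$ minimizes $\mathcal L(0,\cdot)$ by Gibbs' inequality, so the gradient in $b$ vanishes at $(0,b^\circ)$. In both cases, joint convexity and Cauchy–Schwarz give

$$\mathcal L(z,b)\ge\mathcal L(0,b^\circ)-\sqrt C\,\|z\|_N.\tag{10}$$

This settles the case $C=0$. For $C>0$, the bound is tight to first order along $z_i=-\varepsilon L_{y_i}'(0)$, $b=b^\circ$. Thus $z=0$ is not optimal for small $\kappa$.

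For either head, a nonzero minimizer satisfies

$$\tfrac{d\kappa}2\|z\|_N^{2/d}\le\Omega(z)\le\min\{\sqrt C\,\|z\|_N,\ \mathcal L(0,b^\circ)\}.$$

For $K=0$ this forces $\kappa\le\sqrt C$. For $K\ge1$ it gives (c), together with an upper bound on $\|z\|_N$ that contradicts (c) for large $\kappa$.

The set of $\kappa$ at which zero is optimal is closed in $(0,\infty)$. If zero is optimal at some $\kappa$, it is the only optimum at every larger value, because $\Omega$ is proportional to $\kappa$ and positive away from zero. This proves (a).

In (b) we have $\Omega=\kappa\|z\|_N$, so first-order tightness of (10) gives $\kappa_c=\sqrt C$. Equality in AM–GM gives $\lambda_w\|w\|^2=\kappa\|z\|_N$. Adding the optimality inequalities for minimizers $z,\tilde z$ at $\kappa,\tilde\kappa$ gives $(\kappa-\tilde\kappa)(\|z\|_N-\|\tilde z\|_N)\le0$, which is monotonicity.

Here (4) is a sum of convex terms, so each term is affine on the segment between two minimizers. Under strict log-concavity, Lemma 1 forces the two minimizers to share all finite differences $b_q-z_q$ and $b_{q-1}-z_q$. With fixed thresholds they coincide. With learnable thresholds they differ by a common shift, which is zero because both latent vectors have mean zero.

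For $\kappa$ in a compact subset of $(0,\infty)$, the existence argument confines minimizers to a compact set. Limits of minimizers are minimizers, so uniqueness gives continuity. ∎

Ma et al. obtained the fixed-threshold boundary in (b) by assuming that $\|w\|$ is continuous and monotone in $\lambda_h$ and $\lambda_w$. Theorem 4.4 needs no such assumption. In fact, monotonicity in $\lambda_h$ fails when $C>0$. The optimal value tends to $\inf\mathcal L$ as $\lambda_h\to0$, so $\lambda_w\|w\|^2=\Omega(z)\to0$. But $w$ also vanishes for $\lambda_h\ge C/\lambda_w$, and it is nonzero in between.

Finally, we let the regularization vanish. For small $y>0$, let $x_-(y)<x_+(y)$ be the two solutions of $f(x)=y$. Let $\bar q$ and $s_y$ be the mean and standard deviation of the labels, and put

$$c_q=s_y^{-1}\sum_{j\le q}\alpha_j(\bar q-j)>0,\qquad 1\le q<Q.$$

**Theorem 4.5 (Limiting behavior).** *Take a log-concave link, learnable thresholds, and either head of any fixed depth. As $\kappa\to0$, along any choice of minimizers:*

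*(a) The gaps $\Delta_q=z_{q+1}-z_q$ tend to infinity, and $\Delta_q-\Delta_{q'}=O(1)$ for all $q,q'$.*

*(b) We have $J_q\to0$ and*

$$b_q-z_q=x_+(J_q/\alpha_q)+o(1),\qquad b_q-z_{q+1}=x_-(J_q/\alpha_{q+1})+o(1).\tag{11}$$

*(c) For the linear head with $K=0$, (11) holds with $J_q$ replaced by $\kappa c_q$.*

*Proof.* By (7), every $P_q\to1$. Hence $b_q-z_q\to\infty$ and $b_q-z_{q+1}\to-\infty$. It follows that $\Delta_q\to\infty$ and $J_q\to0$.

The convex function $-\log f$ tends to infinity at both ends. Outside a compact set, its slope therefore has absolute value at least some $\gamma>0$. For small $y,y'$ this gives

$$|x_\pm(y)-x_\pm(y')|\le\gamma^{-1}|\log(y/y')|.\tag{12}$$

Inverting (9) and using (12) with $P_q\to1$ proves (b).

Set $J_0=J_Q=0$. By (9),

$$\frac{J_q-J_{q-1}}{A_q-A_{q-1}}=L_q'(z_q)\in-\partial R(z_q).$$

For small $\kappa$ the $z_q$ are strictly increasing. Since $R$ is convex, these slopes are nonincreasing in $q$. So the polygon through the points $(A_q,J_q)$ is concave and vanishes at $0$ and $1$. With $J=\max_qJ_q$, we obtain

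$$\alpha_{\min}J\le\min(A_q,1-A_q)\,J\le J_q\le J,\qquad1\le q<Q.$$

Now (11) and (12) give $\Delta_q=x_+(J)-x_-(J)+O(1)$ for every $q$, proving (a).

In (c), $z$ has mean zero, so (a) gives $z_q/\|z\|_N\to(q-\bar q)/s_y$. Summing the EOS yields

$$J_q=-\kappa\sum_{j\le q}\alpha_jz_j/\|z\|_N=\kappa(c_q+o(1)).$$

Applying (12) completes the proof. ∎

## 5 Examples

### 5.1 Standard links with learnable thresholds

**Logit.** Here $x_\pm(y)=\pm\log(1/y)+o(1)$. At every depth and for either head, (11) gives

$$b_q-\frac{z_q+z_{q+1}}2\longrightarrow\frac12\log\frac{\alpha_q}{\alpha_{q+1}}.\tag{13}$$

For one linear layer we also have

$$z_{q+1}-z_q=\log\frac{\alpha_q\alpha_{q+1}}{\lambda_h\lambda_wc_q^2}+o(1).$$

Since $I(s)=s(1-s)$, the phase boundary for one linear layer is

$$\lambda_h\lambda_w=\sum_q\alpha_q(1-A_q-A_{q-1})^2=\tfrac13\Big(1-\sum_q\alpha_q^3\Big).$$

This is the information factor familiar from proportional-odds testing (Whitehead, 1993).

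**Probit.** Here $x_\pm(y)=\pm\sqrt{-2\log(y\sqrt{2\pi})}$, so the left side of (13) tends to zero whatever the imbalance.

**Clog-log.** Here $x_+(y)=\log\log(1/y)+o(1)$ and $x_-(y)=\log y+o(1)$, so $(b_q-z_q)/\Delta_q\to0$.

### 5.2 Sharpness of Theorem 4.2

**The depth bound.** Take a ReLU head, a log-concave link, learnable thresholds, and $\alpha=(\varepsilon,1-2\varepsilon,\varepsilon)$ with $2^d\varepsilon\le1$. By Theorem 4.5, both gaps are $(1+o(1))\Delta_1$ as $\kappa\to0$. If $z$ had one sign, then

$$\tfrac{2}{d\kappa}\,\Omega(z)\ge[(1+2\varepsilon+o(1))\Delta_1^2]^{1/d}.$$

Shifting $z$ and $b$ so that $z_2=0$ gives the smaller value $[(2^d\varepsilon+o(1))\Delta_1^2]^{1/d}$. Hence every minimizer has two rays for small $\kappa$. The bounds on $d$ from this example and from (5) differ by $2\log_2(1+\sqrt{\alpha_{\min}})$, which tends to zero with $\alpha_{\min}$.

**Learnability in ONC2.** Fix the thresholds, with $b_0=-\infty$ and $b_Q=\infty$. As $\kappa\to0$, each class loss approaches its infimum, so eventually $z_1<0<z_Q$. A ReLU head of any depth then has two rays.

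**The sign exception in ONC1.** Take a linear head, fixed thresholds $(-\infty,-1,1,\infty)$, and at least two samples in class 2. Let $f$ be the equal mixture of unit Gaussians centered at $\pm10$. Then $L_2$ is even and is not minimized at zero. For small $\kappa$, the latent variables of class 2 are nonzero, and their signs can be flipped independently without changing (4).

## 6 Discussion

**Perspectives and future directions.** By (13), a learned logit threshold is displaced from the midpoint toward the rarer of its two neighboring classes. This agrees qualitatively with the midpoint discrepancy and weak minority-class recall that Ma et al. observed with learnable thresholds. It suggests testing a correction that subtracts the offset after training, in the spirit of logit adjustment (Menon et al., 2021).

**Limitations.** Our results describe global minimizers of a UFM with bias-free layers. They do not address training dynamics or generalization, and we report no experiments. Learnable thresholds range over all ordered vectors, and a restricted parameterization may behave differently. Theorem 4.3 is proved only for linear heads and gives no explicit value of $\delta$.

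**Conclusion.** With learnable thresholds, within-class collapse holds for every link and depth. ReLU features become one-dimensional beyond a logarithmic depth, and log-concavity is the exact condition for the class order to be guaranteed. For log-concave links there are two phases, and weak regularization spaces the classes equally.

## Appendix A. Log-concavity

We prove Lemma 1. Since $g$ is strictly increasing, a log-concave $f$ is positive everywhere. So $V=-\log f$ is finite and convex, and $f$ is locally Lipschitz and vanishes at $\pm\infty$. The function $I$ is continuous on $[0,1]$ and locally Lipschitz in the interior, with $I'(g(x))=-V'(x)$ almost everywhere. Hence $I$ is concave, and strictly so for a strictly log-concave link.

By (1), $L_q'(x)$ is the slope of the chord of $I$ over $[g(b_{q-1}-x),\,g(b_q-x)]$. These intervals are adjacent for consecutive $q$. This gives $L_q'\ge L_{q+1}'$, strictly in the strict case.

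Put $P=g(y)-g(x)$ and $S=[f(y)-f(x)]/P$. Along a line with direction $(\xi,\eta)\neq0$, the derivative of $\ell$ is locally Lipschitz. Almost everywhere on the line, the second derivative equals

$$\frac{f(x)f(y)}{P^2}(\xi-\eta)^2+\frac{f(x)}P\,[I'(g(x))-S]\,\xi^2+\frac{f(y)}P\,[S-I'(g(y))]\,\eta^2 .$$

Terms containing a factor $\xi^2=0$, $\eta^2=0$ or $f(\pm\infty)=0$ are omitted. Since $S$ is the chord slope of $I$ over $[g(x),g(y)]$, both brackets are nonnegative, and they are positive in the strict case. ∎

## Appendix B. Derivation of the two-ray structure

We prove Theorem 4.1 for a ReLU head when $z$ has both signs. As before, all coefficients equal $\kappa$. Replacing $(z,w)$ by $(-z,-w)$ if necessary, assume $a=\|z^+\|_N\ge c=\|z^-\|_N>0$. Two chains on separate coordinates, one for $z^+$ and one for $-z^-$, attain (3). It remains to prove the lower bound and examine equality.

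**Reduction to two columns.** Let $\phi$ be the map $h^0\mapsto w^\top h^K$. It is continuous and positively homogeneous. Let $G_\pm>0$ be the maximum of $\pm\phi$ over nonnegative unit vectors, and choose any maximizers $e_\pm$. Define

$$X_0=\Big[\frac a{G_+}e_+,\ \frac c{G_-}e_-\Big],\qquad X_k=\sigma(W_kX_{k-1}),\qquad M_k=X_k^\top X_k .$$

Then $X_K^\top w=\zeta:=(a,-c)^\top$.

Each $X_k$ has rank two. Otherwise one of its columns would be a nonnegative multiple of the other, and the two outputs could not have opposite signs. So $M_k$ is positive definite with nonnegative entries. Let $s_k\ge t_k>0$ be its eigenvalues. Since $\|h_i^0\|\ge z_i^+/G_++z_i^-/G_-$,

$$\frac1N\sum_i\|h_i^0\|^2\ge\operatorname{tr}M_0=s_0+t_0.\tag{14}$$

**Hidden layers.** Let $r^\top$ be a row of $W_k$, and put $y=X_{k-1}^\top r$. Projecting $r$ onto the column space of $X_{k-1}$ gives $\|r\|^2\ge y^\top M_{k-1}^{-1}y$.

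The off-diagonal entries of $M_{k-1}^{-1}$ are nonpositive, and $y^+,y^-$ have disjoint supports. Hence $(y^+)^\top M_{k-1}^{-1}y^-\le0$, and so $y^\top M_{k-1}^{-1}y\ge(y^+)^\top M_{k-1}^{-1}y^+$. Summing over rows,

$$\|W_k\|_F^2\ge\operatorname{tr}(M_{k-1}^{-1}M_k)=\frac{s_k}{s_{k-1}}+\frac{t_k}{t_{k-1}}+(s_k-t_k)\Big(\frac1{t_{k-1}}-\frac1{s_{k-1}}\Big)\sin^2\theta_k,\tag{15}$$

where $\theta_k$ is the angle between leading eigenvectors of $M_{k-1}$ and $M_k$.

**Output layer.** The matrix $M_K$ has a nonnegative unit leading eigenvector $e$, and $-c\le\zeta^\top e\le a$. Thus

$$\|w\|^2\ge\zeta^\top M_K^{-1}\zeta=\frac{a^2}{s_K}+\frac{c^2}{t_K}+\big[a^2-(\zeta^\top e)^2\big]\Big(\frac1{t_K}-\frac1{s_K}\Big).\tag{16}$$

The last terms in (15) and (16) are nonnegative. Drop them and add (14)–(16). The $d$ terms involving the $s_k$ have product $a^2$, and the $d$ terms involving the $t_k$ have product $c^2$. By AM–GM,

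$$2\mathcal R/\kappa\ge d\,(a^{2/d}+c^{2/d}),$$

which proves (3).

**Equality.** Equality in AM–GM gives $s_k=a^{2(k+1)/d}$ and $t_k=c^{2(k+1)/d}$. If $a=c$, every $M_k$ is a multiple of the identity. If $a>c$, then $s_k>t_k$ for all $k$, so (16) forces $e=(1,0)^\top$ and (15) forces $\sin\theta_k=0$. In both cases every $M_k$ is diagonal, so the columns of $X_k$ are orthogonal. This holds for every choice of the maximizers $e_\pm$.

Equality in the projection steps puts $w$ in the column space of $X_K$. If $K\ge1$, it also puts the rows of $W_1$ in $\operatorname{span}(e_+,e_-)$. Hence, for every $K\geq0$, $\phi$ depends only on the projection of its argument onto that span.

Let $e_+'$ be another maximizer of $\phi$. It is also orthogonal to $e_-$, so

$$G_+=\phi(e_+')=(e_+^\top e_+')\,G_+ .$$

Therefore $e_+'=e_+$. The same argument shows that $e_-$ is unique. Equality in (14) now gives $h_i^0=z_i^+e_+/G_++z_i^-e_-/G_-$. By homogeneity, (b) holds with $[\,au_k,\ cv_k\,]=X_k$. ∎

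## Appendix C. Failure of ONC3 without log-concavity

We prove Theorem 4.3. By ONC1 we may restrict attention to vectors $z$ that are constant on classes. The plan is to show that with many small classes the optimal thresholds become dense, and the latent variables trace the derivative of a Moreau envelope of $V=-\log f$. Ordering then forces $V$ to be convex.

**The envelope.** The function $V$ is continuous and bounded below. For $t>0$, define

$$V_t(x)=\min_\zeta\Big\{V(x-\zeta)+\frac{\zeta^2}{2t}\Big\},\qquad Z(t)=\int e^{-V_t(x)}\,dx .\tag{17}$$

The function $V_t(x)-x^2/(2t)$ is a minimum of affine functions of $x$, so it is concave. Hence $V_t$ is locally Lipschitz. If $\zeta$ is a minimizer at $x$, the parabola $x'\mapsto V(x-\zeta)+(x'-x+\zeta)^2/(2t)$ touches $V_t$ from above at $x$. Wherever $V_t$ is differentiable, the minimizer is therefore unique and equals $tV_t'(x)$.

Let $f_n=\max_{[n,n+1]}f$. Then $e^{-V_t(x)}\le\sum_nf_n\,e^{-\operatorname{dist}(x,[n,n+1])^2/(2t)}$. Also $e^{-V_t(x)}\ge f(0)e^{-x^2/(2t)}$. Integrating,

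$$f(0)\sqrt{2\pi t}\le Z(t)\le(1+\sqrt{2\pi t})\sum_nf_n .$$

As $t\downarrow0$, we have $V_t\uparrow V$, so $Z(t)\to1$ by dominated convergence.

Put $\psi(t)=\frac{d-1}2(\kappa^dt)^{1/(d-1)}$. By AM–GM,

$$\Omega(z)\le\frac{\|z\|_N^2}{2t}+\psi(t),\tag{18}$$

with equality for some $t>0$ when $z\ne0$. Define

$$\Psi=\psi-\log Z,\qquad \Psi_*=\inf_{t>0}\Psi(t),\qquad\kappa_\infty=\sup\{\kappa:\Psi_*<0\}.$$

The properties of $Z$ show that $\kappa_\infty>0$, that $\Psi_*$ is finite, that $\Psi(0+)=0$, and that $\Psi(t)\to\infty$ as $t\to\infty$.

**Lower bound.** Up to an additive constant, the objective is

$$F=\sum_q\alpha_q\log(\alpha_q/P_q)+\Omega(z).$$

Its minimum over $b$ at $z=0$ is zero. Let $B_q=(b_{q-1},b_q]$, and let $\nu_t$ be the probability measure with density $e^{-V_t}/Z(t)$. By (17),

$$P_q\,e^{-z_q^2/(2t)}\le Z(t)\,\nu_t(B_q).$$

For $z\ne0$, and $t$ attaining equality in (18), it follows that

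$$F\ge\Psi(t)+\sum_q\alpha_q\log\frac{\alpha_q}{\nu_t(B_q)}.\tag{19}$$

The sum is a relative entropy, so it is nonnegative. Since $\Psi(t)$ is strictly increasing in $\kappa$, it is positive for all $t>0$ when $\kappa>\kappa_\infty$. This proves (a).

Now fix $\kappa<\kappa_\infty$, so that $\Psi_*<0$. Suppose that (b) fails. Then there is a sequence of problems with $\max_q\alpha_q\to0$, each having a minimizer with $z_1\le\dots\le z_Q$. Limits below are taken along this sequence.

**Upper bound.** Fix $t,M>0$, and let $Z_M=\int_{-M}^Me^{-V_t}$. We construct a trial point with $b_1=-M$, $b_{Q-1}=M$ and $z_1=z_Q=0$. Choose the other thresholds so that

$$\int_{B_q}e^{-V_t}=\frac{\alpha_qZ_M}{1-\alpha_1-\alpha_Q},\qquad1<q<Q.$$

Since $e^{-V_t}\ge f$ is bounded below on $[-M,M]$, the lengths of these cells tend to zero uniformly.

For $1<q<Q$, let $z_q$ be a minimizer in (17) at $x=b_q$. These values are uniformly bounded, because $z_q^2\le2t\,(V(b_q)-\inf V)$. Uniform continuity on compact sets gives, uniformly in $q$,

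$$P_q\,e^{-z_q^2/(2t)}\ge e^{-o(1)}\int_{B_q}e^{-V_t}\ge e^{-o(1)}\alpha_qZ_M .$$

The two end classes contribute $o(1)$ to $F$, since their likelihoods are fixed and their frequencies vanish. By (18), $F\le\psi(t)-\log Z_M+o(1)$. Letting $M\to\infty$ and optimizing over $t$ yields $\limsup\min F\le\Psi_*$.

**The optimal thresholds become dense.** Since $\Psi_*<0$, the minimizers are eventually nonzero. Let $t$ now denote the value attaining equality in (18) for the chosen minimizer. Comparing the upper bound with (19), we find that $\Psi(t)\to\Psi_*$ and that the relative entropy tends to zero.

The first fact confines $t$ to a compact subset of $(0,\infty)$. Passing to a subsequence, assume $t\to\tau>0$. The second fact and Pinsker's inequality give $\max_q\nu_t(B_q)\to0$. The densities of $\nu_t$ are bounded below by a fixed positive multiple of $f$. Hence, for each $x$, the cell $B_{q(x)}$ containing $x$ shrinks to $x$.

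**Ordering makes the envelope convex.** By (18), $z_q$ minimizes $L_q(\zeta)+\zeta^2/(2t)$. For $q=q(x)$, it therefore minimizes

$$-\log\Big(\frac1{|B_q|}\int_{B_q}f(u-\zeta)\,du\Big)+\frac{\zeta^2}{2t}.$$

The first term is at least $\inf V$, and it converges to $V(x-\zeta)$ locally uniformly in $\zeta$. So $z_{q(x)}$ is bounded, and its limit points are minimizers in (17) with $t=\tau$. Thus $z_{q(x)}\to\tau V_\tau'(x)$ wherever this derivative exists.

By the assumed ordering, $V_\tau'$ is nondecreasing on a set of full measure. Since $V_\tau$ is locally Lipschitz, it is convex.

**The function $V$ is then convex.** A convex function touched from above by a parabola at every point is differentiable, and hence continuously differentiable. Given $x$, put $s=V_\tau'(x)$ and $y(x)=x-\tau s$. Then $V_\tau(x)=V(y(x))+\tau s^2/2$. For every $y'$,

$$V(y')+\frac{\tau s^2}2\ge V_\tau(y'+\tau s)\ge V_\tau(x)+s\,(y'-y(x)).$$

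Hence

$$V(y')\ge V(y(x))+s\,(y'-y(x)).\tag{20}$$

The map $x\mapsto y(x)$ is continuous. If it were bounded above by some $M$, then $s\to\infty$ as $x\to\infty$. In that case (20) would give $V(M+1)\ge\inf V+s\to\infty$, which is impossible. In the same way, the map is unbounded below, so it is onto.

By (20), $V$ has a supporting line at every point and is therefore convex. This contradicts the assumption that $f$ is not log-concave, and proves (b). ∎
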